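# The size of relaxations that enforce local cuts for the maximum edge subgraph problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge subgraph problem asks for $k$ vertices of an $n$-vertex graph that induce as many edges as possible. Its cutting planes are usually derived one family at a time. We study how large a linear relaxation, with auxiliary variables, must be to enforce *every* valid inequality involving at most $u$ vertices. Let $\kappa=\min\{k,n-k\}$. For $u\le\kappa$ the standard relaxation suffices. For $u>\kappa$ we construct, for every graph, a relaxation of size $\binom{u}{\kappa}^{O(1)}n^2\log n$. For complete graphs, size $\binom{u}{\kappa}^{\Omega(1)}$ is necessary once $\kappa$ and $u-\kappa$ exceed an absolute constant, even if only matching inequalities are enforced. For complete graphs with $\kappa\ge6$, a symmetric relaxation needs size $\binom nk^{\Omega(1)}$ already at $u=\kappa+1$. This last bound comes from determining, up to a constant factor, the Sherali–Adams degree of the tree inequalities. We also bound their sum-of-squares degree.

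*Keywords:* polyhedral combinatorics, extended formulations, maximum edge subgraph problem

## 1. Introduction

Tightly knit groups in a social network are seldom perfect cliques, so they are often modeled as dense subgraphs of prescribed size. Given a graph $G=(V,E)$ and an integer $k$, the *maximum edge subgraph problem* (MESP), or densest $k$-subgraph problem, seeks a $k$-subset of $V$ spanning the largest number of edges.

Bonomo, Marenco, Saban and Stier-Moses [5] studied the polytope $P(G,k)$ of a natural formulation of the MESP. Extending work of Johnson et al. [10] and Mehrotra [17], they gave five families of inequalities, with conditions under which these induce facets. They separate the generalized neighborhood and matching inequalities in polynomial time. For the forest, tree and disjoint matching inequalities, they report that separation is NP-complete and resort to heuristics. They also conjecture that some of the families can be generalized.

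We ask how far such generalizations can be taken while still being enforced by a small linear program. A tree or disjoint matching inequality involves $k+1$ vertices, and a forest inequality involves $n-k+1$. This suggests classifying all valid inequalities, regardless of their coefficients and support graphs, by the number $u$ of vertices they involve. Table 1 gives the cost of enforcing each class. For $k\le n/2$, for example, all valid inequalities on $k+O(1)$ vertices can be enforced at polynomial size. Those on $2k$ vertices cost $2^{\Theta(k)}$, up to a polynomial factor in $n$.

**Table 1.** Size of a linear relaxation of $P(K_n,k)$ enforcing all valid inequalities on $u$ vertices, where $\kappa=\min\{k,n-k\}<u\le n$.

| Relaxation | Upper bound | Lower bound | Condition for the lower bound |
|---|---|---|---|
| arbitrary | $\binom u\kappa^{O(1)}n^2\log n$ | $\binom u\kappa^{\Omega(1)}$ | $\kappa$ and $u-\kappa$ exceed a constant |
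| symmetric | $\binom nk+n^2$ | $\binom nk^{1/12}$ | $\kappa\ge 6$ |

For the families of [5], the size of relaxations does not follow the complexity of separation. The three hard families are enforced by one polynomial-size relaxation. The matching inequalities, although easy to separate, are as expensive as a complete description of $P(K_n,k)$, up to a polynomial.

The work closest to our construction is that of Fiorini, Huynh and Weltge [6], who strengthen relaxations by means of Boolean formulas, building on [4, 7, 8]. Applying their operator $p$ times with a threshold formula gives size $n^{O(p)}$, and their guarantees concern inequalities of pitch or notch at most $p$. We combine their idea with an integrality property of the MESP formulation and a cheaper way of locating many vertices at once. This covers all inequalities on $\kappa+p$ vertices and replaces $n^{O(p)}$ by the bound in Table 1. Hashing, which we also use, appears in the nonsymmetric formulations of Kaibel, Pashkovich and Theis [11].

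Our first lower bound is a reduction from Sinha's theorem on the matching polytope [19], which refines that of Rothvoß [18]. The second uses the symmetry argument of Yannakakis [21] (see also [11, 16]), for which we supply the required degree bounds. Degree bounds of the same orders are known for rounding the knapsack constraint $\sum_i x_i\ge 1/2$ [13, 14]. In our setting the constraints on the vertex variables already define an integral polytope, and the degree depends on the matching number of the supporting forest.

Section 2 fixes the formulation and the notion of size. Section 3 contains the construction, the lower bound for matching inequalities, and the degree bounds. Section 4 treats symmetric relaxations, and Section 5 lists open questions. The sum-of-squares proofs are in the appendix.

## 2. Integer Programming Formulation

Let $n=|V|$, $m=|E|$, $1\le k\le n-1$ and $\kappa=\min\{k,n-k\}$. We write $E(U)$ for the set of edges with both ends in $U$. The formulation studied in [5] maximizes $\sum_{ij\in E}z_{ij}$ subject to

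$$\sum_{i\in V}x_i=k, \tag{1a}$$

$$z_{ij}\le x_i,\quad z_{ij}\le x_j\qquad \forall ij\in E, \tag{1b}$$

with all variables binary. The polytope $P(G,k)$ is the convex hull of the feasible solutions. Letting the variables range over $[0,1]$ gives $P_{LP}(G,k)$. Let $\Omega$ be the family of $k$-subsets of $V$. For $S\in\Omega$, let $\chi^S$ be the solution with vertex set $S$ and $z_{ij}=x_ix_j$.

**Definition 1.** A *linear relaxation of size $r$* is a set

$$R=\{w\in\mathbb R^{n+m}: Mw+M'y=b\text{ for some }y\in\mathbb R^r_{\ge0}\}$$

that contains $P(G,k)$. It *enforces* an inequality if that inequality is valid for $R$.

Any linear system with $r$ inequalities, and any number of equations and auxiliary variables, can be put in this form by introducing slacks and eliminating the other auxiliary variables.

**Definition 2.** A valid inequality for $P(G,k)$ is *supported on* $U\subseteq V$ if, after adding a multiple of (1a), it involves only the variables $x_i$ with $i\in U$ and $z_{ij}$ with $ij\in E(U)$. It is *$u$-local* if it is supported on some set of $u$ vertices.

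## 3. Valid Inequalities

We first treat all $u$-local inequalities together. We then turn to the families of [5], which provide the lower bounds.

### 3.1. Local Inequalities

For disjoint $Z_0,Z_1\subseteq V$, let $Q(Z_0,Z_1)$ be the face of $P_{LP}(G,k)$ on which $x_i=0$ for $i\in Z_0$ and $x_i=1$ for $i\in Z_1$.

**Lemma 1.** *Let $|U|=u$, and suppose that*

$$|Z_0\cap U|\ge u-k,\qquad |Z_1\cap U|\ge u-(n-k). \tag{2}$$

*Then every valid inequality supported on $U$ holds on $Q(Z_0,Z_1)$.*

*Proof.* Consider the system in the variables of $G[U]$ formed by (1b), the bounds $0$ and $1$, and the values prescribed by $Z_0$ and $Z_1$. Each row has at most one entry $+1$ and one entry $-1$, so the matrix is totally unimodular. The restriction of a point of $Q(Z_0,Z_1)$ to these variables is therefore a convex combination of binary solutions of the system.

By (2), the vertex set $X$ of such a binary solution satisfies $0\le k-|X|\le n-u$. Adding $k-|X|$ vertices of $V\setminus U$ extends it to a feasible solution, so it satisfies the inequality. $\square$

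Taking $Z_0=Z_1=\emptyset$ shows that $P_{LP}(G,k)$ enforces all $\kappa$-local inequalities.

For larger $u$, we choose $Z_0$ and $Z_1$ by a deterministic communication protocol. Alice knows $U$, and Bob knows $S\in\Omega$. A protocol is a rooted tree in which, at each internal node, one designated player selects a child as a function of his or her input. The next lemma is a version of a known conversion of protocols into formulations [2, 6].

**Lemma 2.** *For each input $U$ of Alice, let $\mathcal I_U$ be a family of inequalities. Consider a protocol with $\ell$ leaves, each labeled by a face of $P_{LP}(G,k)$. Suppose that the face reached on input $(U,S)$ always satisfies $\mathcal I_U$ and contains all feasible solutions with vertex set $S$. Then some linear relaxation $R\subseteq P_{LP}(G,k)$ of size $O(\ell(n+m))$ enforces all the families $\mathcal I_U$.*

*Proof.* Delete unreachable nodes and contract nodes with one child, leaving fewer than $2\ell$ nodes. The inputs reaching a node $v$ form a nonempty product $\mathcal U_v\times\mathcal S_v$.

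If $v$ is a leaf, let $R_v$ be its label. If Alice moves at $v$, let $R_v$ be the intersection of the polytopes of its children. If Bob moves, let $R_v$ be the convex hull of their union.

A move of Alice partitions $\mathcal U_v$ and preserves $\mathcal S_v$, while a move of Bob does the opposite. By induction from the leaves, $R_v$ satisfies $\mathcal I_U$ for all $U\in\mathcal U_v$ and contains all feasible solutions with vertex set in $\mathcal S_v$. We take the polytope of the root.

Sizes add under intersection. By Balas' theorem [3], they also add under the convex hull of a union of nonempty polytopes, with at most one extra inequality for each polytope. $\square$

We shall use the following *threshold search*, an instance of the Karchmer–Wigderson game [12]. Suppose that Alice holds at least $t$ elements of a $g$-element set and Bob holds fewer than $t$, where $t$ is known to both. By Valiant's theorem [20], the function "at least $t$ of the $g$ inputs are true" has a monotone formula with $O(g^{5.3})$ leaves.

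The players descend this formula, staying at a subformula that is true for Alice and false for Bob. Alice chooses at disjunctions and Bob at conjunctions. The leaf they reach names an element held by Alice and not by Bob.

**Lemma 3.** *Let $1\le a<u$ and $q=\min\{a,u-a\}$. In a universe of at most $2u^2/q$ elements, let Alice hold a set $X$ with $|X|=u$ and Bob a set $Y$ with $|Y|\le a$. Some protocol with $\binom ua^{O(1)}$ leaves outputs a set $Z$, determined by the leaf, with $Z\cap Y=\emptyset$ and $|Z\cap X|\ge u-a$.*

*Proof.* Put $\rho=u/q\ge2$ and $g=\lceil2\rho^2\rceil$. Pad the universe to $qg$ elements and split it into $q$ groups of size $g$. Since $\binom ua=\binom uq\ge\rho^q$, it suffices to use $\rho^{O(q)}$ leaves.

If $q=a$, Bob announces $Y$, and $Z$ is its complement. There are at most $(eg)^q$ possible announcements.

If $q=u-a$, both players announce how many elements they hold in each group. Each has at most $\binom{u+q}{q}\le(e(\rho+1))^q$ possible announcements. They then play $q$ rounds. In each round they run a threshold search in the first group where Alice currently holds more elements than Bob, and Alice moves the element found from her set to $Z$.

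Such a group exists, because Alice starts each round with at least $u-q+1>a$ elements. Both players can update the counts without further communication. The total number of leaves is at most $(e(\rho+1))^{2q}\,(O(g^{5.3}))^q=\rho^{O(q)}$. $\square$

We can now give the construction.

**Theorem 1.** *For every graph $G$ and every $u$ with $\kappa<u\le n$, there is a linear relaxation of $P(G,k)$ of size*

$$\binom u\kappa^{O(1)}(n+m)\log n$$

*that enforces all $u$-local inequalities.*

*Proof.* Let $q=\min\{\kappa,u-\kappa\}$ and $H=\lfloor 2u^2/q\rfloor\ge4u$. A uniformly random map $h:V\to\{1,\dots,H\}$ is injective on a given $u$-set with probability

$$\prod_{i=0}^{u-1}(1-i/H)\ge e^{-u^2/H}\ge e^{-q}.$$

There are fewer than $n^u$ such sets. By the union bound, some list of $\lceil e^qu\ln n\rceil$ maps contains an injective map for each of them. Fix such a list and consider Algorithm 1.

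> **Algorithm 1: Protocol for the $u$-local inequalities**
>
> **Input:** A $u$-set $U$ for Alice and a set $S\in\Omega$ for Bob.
>
> **Output:** A face $Q(Z_0,Z_1)$.
>
> 1. Alice names a map $h$ in the list that is injective on $U$. Set $Z_0=Z_1=\emptyset$.
> 2. If $k<u$, apply Lemma 3 with $a=k$, $X=h(U)$ and $Y=h(S)$. Let $Z_0$ be the preimage of its output under $h$.
> 3. If $n-k<u$, apply Lemma 3 with $a=n-k$, $X=h(U)$ and $Y=h(V\setminus S)$. Let $Z_1$ be the preimage of its output under $h$.

In both calls we have $\min\{a,u-a\}\le q$. This is an equality for $a=\kappa$, while for $a=n-\kappa$ we have $u-a\le\kappa$ and $u-a\le u-\kappa$. Hence Lemma 3 applies, and $\binom ua\le\binom uq=\binom u\kappa$. Since also $e^qu\le\binom u\kappa^3$, the protocol has $\binom u\kappa^{O(1)}\log n$ leaves.

Its output satisfies $Z_0\cap S=\emptyset$, $Z_1\subseteq S$ and (2). The theorem follows from Lemmas 1 and 2. $\square$

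### 3.2. Matching Inequalities

**Definition 3** ([5]). Let $A\subseteq V$ with $|A|+k$ odd, and let $B\subseteq E(V\setminus A)$ be a matching. The associated *matching inequality* is

$$\sum_{i\in A}x_i+\sum_{ij\in B}z_{ij}\le\frac{|A|+k-1}{2}. \tag{3}$$

In [5] the matching is required to be maximal. The remaining inequalities (3) follow from those and $z\ge0$.

Let $P_M(N)$ be the matching polytope of $K_N$. Sinha [19, Theorem 1.2] proved that there is a constant $0<\alpha<1$ with the following property. If $2/N\le\varepsilon\le1$ and $K$ is a polytope with $P_M(N)\subseteq K\subseteq(1+\varepsilon)P_M(N)$, then every extended formulation of $K$ has at least $\binom{N}{\lfloor\alpha/\varepsilon\rfloor}$ inequalities.

Matchings index the points of $P_M(N)$, whereas they index the inequalities (3). Our reduction exchanges these roles. It shows that Theorem 1 is optimal up to the constant in the exponent and the factor $(n+m)\log n$.

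**Theorem 2.** *There are constants $c>0$ and $q_0$ such that the following holds whenever $u\le n$ and $\min\{\kappa,u-\kappa\}\ge q_0$. Every linear relaxation of $P(K_n,k)$ that enforces the $u$-local matching inequalities has size at least $\binom u\kappa^{c}$.*

*Proof.* Let the relaxation have size $r$, and put $q=\min\{\kappa,u-\kappa\}$. Fix sets $W\subseteq U\subseteq V$ with $|U|=u$ and $|W|=N=\lfloor u/2\rfloor\ge q$.

Let $I=\emptyset$ if $\kappa=k$, and $I=V\setminus U$ otherwise. Then $k-|I|\in\{q,u-q\}$. For each odd $j\le q$, fix $D_j\subseteq U\setminus W$ with $|D_j|=q-j$.

**Claim 1:** *For each odd $j\le q$, we can associate a set $S_j(X)\in\Omega$ with each $j$-subset $X\subseteq W$, and a $u$-local matching inequality with each matching $B\subseteq E(W)$, so that the slack of the latter at $\chi^{S_j(X)}$ is $(j-1)/2-|B\cap E(X)|$.*

If $k-|I|=q$, take $S_j(X)=I\cup D_j\cup X$ and $A=I\cup D_j$. Then $|A|=k-j$. The two sides of (3) are $k-j+|B\cap E(X)|$ and $k-j+(j-1)/2$.

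Otherwise, take

$$S_j(X)=I\cup\big(U\setminus(D_j\cup X)\big),\qquad A=I\cup\big(U\setminus(D_j\cup V(B))\big).$$

Then $|A|=k+j-2|B|$. The solution contains $|A|-|X\setminus V(B)|$ vertices of $A$ and $|B|-|X\cap V(B)|+|B\cap E(X)|$ edges of $B$. The two sides of (3) are thus $k-|B|+|B\cap E(X)|$ and $k-|B|+(j-1)/2$.

In both cases $|A|+k$ is odd. The inequality is supported on $U$, after subtracting (1a) if $I\ne\emptyset$.

**Claim 2:** *Some polytope $K$ with $P_M(N)\subseteq K\subseteq(1+1/q)P_M(N)$ has an extended formulation with at most $q(r+1)+N^2$ inequalities.*

For each $S\in\Omega$, fix a vector $y^S\ge0$ certifying that $\chi^S$ lies in the relaxation. By linear programming duality, the slack of an enforced inequality equals $\lambda^T(1,y)$ on the whole lifted system, for some $\lambda\in\mathbb R^{r+1}_{\ge0}$.

Let $K$ consist of the vectors $\xi\in\mathbb R_{\ge0}^{E(W)}$ that satisfy the degree constraints of $P_M(N)$ and admit, for each odd $j\le q$, a vector $\lambda^j\in\mathbb R_{\ge0}^{r+1}$ with

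$$\frac{j-1}{2}-\sum_{e\in E(X)}\xi_e=(\lambda^j)^T\big(1,y^{S_j(X)}\big)\qquad\forall X\subseteq W,\ |X|=j.$$

By Claim 1, $K$ contains the incidence vector of every matching. Its points satisfy the odd-set inequalities for $|X|\le q$. For $|X|>q$, the degree constraints give

$$\sum_{e\in E(X)}\xi_e\le \frac{|X|}2\le\Big(1+\frac1q\Big)\frac{|X|-1}2.$$

The claim follows from Edmonds' description of $P_M(N)$.

We now apply Sinha's theorem with $\varepsilon=2/q$. Put $d=\lfloor\alpha q/2\rfloor$ and $\rho=u/q\ge2$. For large $q$ we have $d\ge\alpha q/4$ and $N/d\ge(u-1)/(q-1)\ge\rho$. Hence

$$u^2(r+1)\ge q(r+1)+N^2\ge\binom Nd\ge\rho^{\alpha q/4}.$$

Since $u=q\rho\le\rho^{1+\log_2q}$, we get $r\ge\rho^{\alpha q/8}$ once $q$ exceeds an absolute constant. Finally, $\binom u\kappa\le(e\rho)^q\le\rho^{3q}$, so we may take $c=\alpha/24$. $\square$

### 3.3. Tree, Forest and Disjoint Matching Inequalities

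It is convenient to write these families in the form of Hunter's bound on the probability of a union [9].

**Definition 4.** Let $F$ be a forest in $G$, possibly with isolated vertices, whose vertex set $U$ has $k+1$ elements. The *Hunter inequality* of $F$ is

$$\sum_{i\in U}(1-x_i)-\sum_{ij\in F}(1-x_i-x_j+z_{ij})\ge1. \tag{4}$$

If $F$ is a tree together with isolated vertices, (4) is a tree inequality of [5]. If $F$ is a tree together with a matching, it is a disjoint matching inequality. Its slack at $\chi^S$ is

$$f_F(S)=(\text{number of components of }F-S)-1,$$

a quadratic polynomial in $(x_i)_{i\in U}$.

A forest inequality of [5] reads $1+\sum_{ij\in T}z_{ij}\le\sum_{i\in A}x_i$, where $T$ is a forest on a set $A$ of $n-k+1$ vertices. Its slack at $\chi^S$ is $f_T(V\setminus S)$. Lastly, a generalized neighborhood inequality reads

$$\sum_{j\in A}x_j+\sum_{j\in N(i)\setminus A}z_{ij}\le|A|+(k-|A|-1)x_i,$$

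where $i\notin A$, $|A|\le k-2$, and $N(i)$ is the neighborhood of $i$.

These inequalities need only one vertex to be fixed. In this case the construction of Section 3.1 reduces to single applications of the operator of [6].

**Corollary 1.** *For all $G$ and $k$, one can construct in polynomial time a linear relaxation enforcing all generalized neighborhood, forest, tree and disjoint matching inequalities. One can also optimize in polynomial time over a relaxation satisfying all five families of [5].*

*Proof.* Inequality (4) holds at every binary solution of (1b) that omits a vertex of $U$. By the integrality used in Lemma 1, it holds on $Q(\{i\},\emptyset)$ for every $i\in U$. As $|U|>|S|$, one threshold search on $V$ finds a vertex $i\in U\setminus S$, and Lemma 2 applies.

Likewise, a forest inequality holds on $Q(\emptyset,\{i\})$ for $i\in A$, and a threshold search on $A$ and $V\setminus S$ finds $i\in A\cap S$. The sorting networks of [1] yield monotone threshold formulas constructible in polynomial time.

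A generalized neighborhood inequality holds on both $Q(\{i\},\emptyset)$ and $Q(\emptyset,\{i\})$, hence on the convex hull of their union. We intersect these $n$ convex hulls with the two preceding relaxations.

The last assertion follows from the ellipsoid method and the separation algorithm for matching inequalities [5, Theorem 5]. $\square$

We next show that the standard hierarchies cannot replace this construction. Let $\mathcal J_d$ be the cone of functions on $\Omega$ generated by products of at most $d$ factors of the form $x_i$ or $1-x_i$. It contains every nonnegative function that depends on at most $d$ vertices. Let $\Sigma_d\supseteq\mathcal J_d$ be the cone of functions on $\Omega$ that are sums of squares of polynomials of degree at most $d$.

The *Sherali–Adams degree* $\deg_{SA}f$ is the least $d$ with $f\in\mathcal J_d$. The *sum-of-squares degree* $\deg_{SOS}f$ is the least $d$ with $f\in\Sigma_d$.

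**Theorem 3.** *Let $F$ be a forest on $k+1$ vertices with matching number $\nu$, and suppose that $\tau=\min\{\nu,\lfloor(n-k)/2\rfloor\}\ge3$. Then*

*(a) $\tau/3<\deg_{SA}f_F\le2\tau+1$;*

*(b) $\deg_{SOS}f_F>\sqrt\tau/35$ and $\deg_{SOS}f_F=O(\sqrt\kappa\log n)$.*

For a path we have $\tau\ge\lfloor\kappa/2\rfloor$, so the bounds in (b) then differ by a factor $O(\log n)$. We prove (a) here and (b) in the appendix.

*Proof of (a).* Write $f=f_F$, and let $(t)_a=t(t-1)\cdots(t-a+1)$. Fix $\tau$ disjoint edges of $F$ and a set $W\subseteq V\setminus U$ of $2\tau-1$ vertices.

For integers $0\le t\le\tau$ and $0\le s\le2\tau-1$, form a random set $S_{t,s}$ as follows. Remove from $U$ the endpoints of $t$ of the fixed edges and add $s$ vertices of $W$, making both choices uniformly and independently. Note that $S_{t,2t-1}\in\Omega$ for $1\le t\le\tau$.

A monomial in the variables of $U\cup W$ that meets $a$ of the fixed edges and $j$ vertices of $W$ has expectation

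$$\frac{(\tau-t)_a}{(\tau)_a}\cdot\frac{(s)_j}{(2\tau-1)_j},$$

and all other monomials have expectation zero. By linearity, the expectation of a polynomial $p$ is a polynomial $\hat p(t,s)$ of total degree at most $\deg p$. Put $\bar p(t)=\hat p(t,2t-1)$. If $\deg p<\tau$, then $\bar p$ is determined by its values at $1,\dots,\tau$, and hence by the restriction of $p$ to $\Omega$.

**Claim 1:** *$\bar f(0)=-1$, and $0\le\bar f(t)\le t-1$ for $t=1,\dots,\tau$.*

Since $f$ involves only variables of $U$, the polynomial $\hat f$ does not depend on $s$. The graph $F-S_{t,s}$ is empty for $t=0$. Otherwise its vertices are covered by $t$ of its edges, so it has between $1$ and $t$ components.

Let $d=\lfloor\tau/3\rfloor$, and define

$$\Lambda(p)=\bar p(0)+\frac32\,\bar p(1)+\sum_{\substack{3\le j\le d\\ j\text{ odd}}}\frac{(3/2)^{j+1}}{\binom{2j+1}{j}}\,\bar p(j+1).$$

**Claim 2:** *$\Lambda(p)\ge0$ for every product $p$ of at most $d$ factors $x_i$ or $1-x_i$.*

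All terms but the first are nonnegative, so assume $\bar p(0)<0$. A factor $1-x_i$ with $i\in U$, a factor $x_i$ with $i\notin U\cup W$, or two contradictory factors would give $\bar p(0)=0$. Thus $p$ requires $a$ of the fixed edges to be kept, $j$ vertices of $W$ to be added, and $l$ other vertices of $W$ not to be added, where $a+j+l\le d$. Consequently,

$$\bar p(t)=\frac{(\tau-t)_a}{(\tau)_a}\cdot\frac{(2t-1)_j\,(2\tau-2t)_l}{(2\tau-1)_{j+l}},$$

and $j$ must be odd. For integers $1\le t\le j+1$ we have $a+l\le\tau/3-j\le(\tau-t)/3$. Therefore

$$\begin{aligned}\frac{\bar p(t)}{|\bar p(0)|}&=\binom{2t-1}{j}\prod_{i=0}^{t-1}\Big(1-\frac a{\tau-i}\Big)\prod_{i=0}^{2t-1}\Big(1-\frac l{2\tau-i}\Big)\\&\ge\binom{2t-1}{j}\Big(1-\frac{a+l}{\tau-t}\Big)^t\ge\binom{2t-1}{j}\Big(\frac23\Big)^t.\end{aligned}$$

Take $t=1$ if $j=1$, and $t=j+1$ otherwise. The corresponding term of $\Lambda(p)$ is at least $|\bar p(0)|$.

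**Claim 3:** *$\Lambda(f)<0$.*

By Claim 1, $\Lambda(f)+1$ is at most the sum of $j(3/2)^{j+1}/\binom{2j+1}{j}$ over all odd $j\ge3$. The first term is $243/560$. Since $\binom{2j+3}{j+1}\ge3\binom{2j+1}{j}$, the ratio of consecutive terms is at most $\frac53\cdot\frac94\cdot\frac19=\frac5{12}$. The sum is therefore at most $729/980<1$.

On polynomials of degree less than $\tau$, the functional $\Lambda$ depends only on the restriction to $\Omega$. Claims 2 and 3 thus show that $f\notin\mathcal J_d$.

For the upper bound, root every component of $F$. Let $\eta_i=1-x_i$ if $i$ is a root, and $\eta_i=(1-x_i)x_{i'}$ if $i$ has parent $i'$. Counting each component of $F-S$ at its top vertex gives

$$f+1=\sum_{i\in U}\eta_i. \tag{5}$$

Choosing a vertex $v$ as a root, we get $(1-x_v)f=(1-x_v)\sum_{i\ne v}\eta_i$. By Kőnig's theorem, $F$ has a vertex cover $v_1,\dots,v_\nu$. Multiply $f$ by

$$1=x_{v_1}\cdots x_{v_\nu}+\sum_{h=1}^\nu x_{v_1}\cdots x_{v_{h-1}}(1-x_{v_h}).$$

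Each term of the sum contributes a member of $\mathcal J_{\nu+2}$. So does the first term: when $S$ contains the cover, $F-S$ has no edges and $f=|U\setminus S|-1=\sum_{i\notin U}x_i$.

Also $f\in\mathcal J_{n-k}$, because $\prod_{i\notin S}(1-x_i)$ is the indicator of $S$ on $\Omega$. Hence $\deg_{SA}f\le\min\{\nu+2,n-k\}\le2\tau+1$. $\square$

## 4. Symmetric Relaxations

The degree bounds produce fractional points through the following standard fact.

**Lemma 4.** *Let $\mathcal C$ be $\mathcal J_d$ or $\Sigma_d$, and let $f\notin\mathcal C$. There is a linear functional $L$ on $\mathbb R^\Omega$ that is nonnegative on $\mathcal C$ and satisfies $L(1)=1$ and $L(f)<0$.*

*Proof.* Each cone is generated by a compact set of nonnegative functions whose values sum to one, so it is closed. Separate $f$ from the cone, add a small positive multiple of the average over $\Omega$, and normalize. $\square$

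Apply the lemma to $f_F$, and assign to each monomial in $(x,z)$ the value of $L$ on the function obtained by substituting $z_{ij}=x_ix_j$. A polynomial of degree $\ell$ then has degree at most $2\ell$ in $x$. The slack of each constraint of $P_{LP}(G,k)$ becomes a binary function of at most two vertices, and so equals its own square.

If $2\ell+2\le d$, these values are therefore feasible for level $\ell$ of the Sherali–Adams hierarchy (for $\mathcal J_d$) or the Lasserre hierarchy (for $\Sigma_d$); see [14] for the definitions. Enforcing (4) thus takes $\Omega(\tau)$ levels of the former and $\Omega(\sqrt\tau)$ levels of the latter. We now extend this obstruction to all relaxations that treat the vertices alike.

**Definition 5.** A *semidefinite relaxation of order $r$* is obtained from Definition 1 by letting $y$ be a positive semidefinite $r\times r$ matrix. A linear or semidefinite relaxation of $P(K_n,k)$ is *symmetric* if, for each permutation $\pi$ of $V$, there is a permutation $\pi'$ of $\{1,\dots,r\}$ such that $(w,y)\mapsto(\pi w,\pi'y)$ preserves the set of feasible pairs. On matrices, $\pi'$ permutes rows and columns simultaneously.

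**Theorem 4.** *Let $\kappa\ge6$. Consider a symmetric relaxation of $P(K_n,k)$ that enforces all tree inequalities, or all forest inequalities, or all disjoint matching inequalities.*

*(a) If it is linear, its size exceeds $\binom n{\lfloor\kappa/6\rfloor}\ge\binom nk^{1/12}$.*

*(b) If it is semidefinite and $\kappa\ge3600$, its order $r$ satisfies $r^2>\binom n{\lfloor\sqrt\kappa/60\rfloor}$.*

*Proof.* For the tree inequalities, take a path on $k+1$ vertices. For the disjoint matching inequalities, take a path on $k-1$ vertices and one disjoint edge. For the forest inequalities, take a path on $n-k+1$ vertices and replace $S$ by its complement, which preserves both degrees. In each case Theorem 3 applies to the slack $f$ with $\tau\ge\lfloor\kappa/2\rfloor$.

Put $d=\lfloor\kappa/6\rfloor$ in case (a) and $d=\lfloor\sqrt\kappa/60\rfloor$ in case (b). Then $f\notin\mathcal J_d$ or $f\notin\Sigma_d$, respectively. Let $L$ be given by Lemma 4. Suppose, for a contradiction, that the size $r$ in (a), or $r^2$ in (b), is at most $\binom nd$.

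We follow [11, 16, 21]. For $S\in\Omega$, let $y(S)$ be the unique element of minimum Euclidean norm such that $(\chi^S,y(S))$ is feasible. Uniqueness gives $y(\pi S)=\pi'y(S)$. In case (b), the positive semidefinite square root of $y(S)$ satisfies the same relation.

View the entries of $y(S)$ in case (a), or of its square root in case (b), as functions on $\Omega$. The symmetric group permutes these at most $\binom nd$ functions, so each has a stabilizer of index at most $\binom nd$. Since $d<n/4$, such a subgroup contains all even permutations fixing pointwise some set $J$ of at most $d$ vertices [21]. These permutations act transitively on the $k$-sets having a given intersection with $J$. Hence each entry depends on at most $d$ vertices.

In case (a), every entry of $y$ lies in $\mathcal J_d$, so $L(y)\ge0$. In case (b), $v^Tyv=\|y^{1/2}v\|^2$ lies in $\Sigma_d$ for every vector $v$, so $L(y)$ is positive semidefinite. As $L(1)=1$, the pair $(L(\chi),L(y))$ also satisfies the equations of the relaxation. But the chosen inequality has slack $L(f)<0$ at $L(\chi)$, a contradiction.

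Finally, in case (a) we have $\binom nd\ge(6n/\kappa)^{\kappa/12}\ge\binom n\kappa^{1/12}$. $\square$

The $(\kappa+1)$-local inequalities include the tree inequalities if $\kappa=k$, and the forest inequalities otherwise. Theorem 4(a) therefore gives the symmetric lower bound in Table 1. The upper bound comes from the following symmetric description of the whole polytope:

$$x_i=\sum_{S\ni i}\lambda_S,\qquad 0\le z_{ij}\le\sum_{S\ni i,j}\lambda_S,\qquad\sum_{S\in\Omega}\lambda_S=1,\qquad\lambda\ge0.$$

## 5. Concluding Remarks

For complete graphs, we have determined up to a polynomial the size needed to enforce all valid inequalities on $u$ vertices, with and without symmetry. Without symmetry, the matching inequalities of [5] already account for this size. With symmetry, each of the three families with hard separation does.

The lower bounds concern exact enforcement and do not imply large integrality gaps. The exponents in our constructions are also too large for direct use in a branch and cut code. It would be interesting to find the best exponent in Theorem 1, particularly for $u=\kappa+1$. We also leave open whether Theorem 2 holds for semidefinite relaxations.

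## Appendix A. Additional Proofs

We keep the notation of the proof of Theorem 3(a).

### Appendix A.1. The lower bound in Theorem 3(b)

We use Blekherman's theorem, as stated and proved by Lee et al. [15, Theorem 2.4], and their strategy of combining it with univariate polynomial inequalities. The theorem concerns a symmetric function on $\{0,1\}^N$ that is a sum of squares of polynomials of degree at most $d\le N/2$. Its value at Hamming weight $s$ can be written as

$$\sum_{j=0}^d(s)_j(N-s)_j\,\sigma_j(s),$$

where each $\sigma_j$ is a univariate sum of squares of degree at most $2(d-j)$.

Suppose that $f$ agrees on $\Omega$ with $p=\sum_hp_h^2$, where $\deg p_h\le d\le\sqrt\tau/35$. Since $\bar f(0)\ne\bar f(1)$, the function $f$ is not constant, so $d\ge1$. As $2d<\tau$, we have $\bar p=\bar f$.

Set the variables outside $U\cup W$ to zero and average $p_h$ over the choice of the $t$ removed edges. This gives a polynomial $g_h(t,x_W)$ of total degree at most $d$. Averaging $\sum_hg_h^2$ over the $s$-subsets of $W$ gives a polynomial $\Gamma(t,s)$ of total degree at most $2d$. Put $\gamma(t)=\Gamma(t,2t-1)$.

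**Claim 1:** *$\gamma(0)=-1$, and $\gamma(t)\le t-1$ for $t=1,\dots,\tau$.*

By Jensen's inequality, $\Gamma(t,s)\le\hat p(t,s)$ whenever $S_{t,s}$ is defined. Hence $\gamma(t)\le\bar f(t)\le t-1$. For $t=0$ the choice of edges is deterministic, so $\Gamma(0,s)=\hat p(0,s)$ for $2\tau>2d$ values of $s$, and thus identically. Taking $s=-1$ gives $\gamma(0)=\bar f(0)=-1$.

**Claim 2:** *There are sums of squares $\sigma_0,\dots,\sigma_d$, each of degree at most $2d$, such that*

$$\gamma=\sum_{j=0}^d\sigma_j\gamma_j,\qquad\text{where}\quad\gamma_j(t)=\binom{2t-1}{j}\frac{(2\tau-2t)_j}{(2\tau)_j}.$$

Substitute $t=(1+\sum_{i\in W}x_i)/2$ in $\sum_hg_h^2$ and average over all permutations of $W$. The result is a symmetric sum of squares of polynomials of degree at most $d$, with value $\Gamma((s+1)/2,s)$ at weight $s$. Apply Blekherman's theorem with $N=2\tau-1$. Both sides have degree at most $2d\le N$, so they agree as polynomials. It remains to put $s=2t-1$ and rescale.

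We have $\gamma_j(0)=(-1)^j$, and $\gamma_j(t)\ge0$ for $t=1,\dots,\tau$. The two claims therefore give

$$\sum_{j\text{ odd}}\sigma_j(0)\ge1,\qquad 0\le\sigma_j(t)\gamma_j(t)\le t-1\quad(t=1,\dots,\tau). \tag{A.1}$$

**Claim 3:** *Let $t_0$ be a positive integer. If $\deg\sigma\le2d$ and $|\sigma|\le\beta$ at all integers of $[t_0,t_0+240d^2]$, then $|\sigma(0)-\sigma(t_0)|\le2\beta(e^{t_0/30}-1)$.*

In the supremum norm of this interval, Markov's inequality gives

$$\|\sigma'\|\le\frac{2(2d)^2}{240d^2}\|\sigma\|=\frac{\|\sigma\|}{30}.$$

Thus $\|\sigma\|\le\beta+\|\sigma\|/60$, and so $\|\sigma\|\le2\beta$. Iterating Markov's inequality yields $\|\sigma^{(i)}\|\le2\beta/30^i$. The claim follows from the Taylor expansion at $t_0$.

We apply Claim 3 with $t_0=1$ for $j=1$, and with $t_0=3j$ for odd $j\ge3$. All the integers $t$ involved satisfy $t\le243d^2\le\tau/5$. Since also $j\le\tau/5$, we have $(2\tau-2t)_j/(2\tau)_j\ge(3/4)^j$.

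For $j=1$, (A.1) gives $\sigma_1(1)=0$ and allows $\beta=1$. Hence $\sigma_1(0)\le2(e^{1/30}-1)<1/10$.

For $j\ge3$ and $t\ge3j$,

$$\binom{2t-1}{j}=\frac{2t-1}{j}\binom{2t-2}{j-1}\ge\frac{2(t-1)}{j}\,6^{j-1}.$$

So (A.1) allows $\beta=3j(2/9)^j$, and $\sigma_j(0)\le2\beta e^{j/10}\le6j\,4^{-j}$. These bounds sum to less than $1/3$ over odd $j\ge3$. Altogether $\sum_{j\text{ odd}}\sigma_j(0)<1$, contradicting (A.1). $\square$

### Appendix A.2. The upper bound in Theorem 3(b)

As in [13], we use a Chebyshev polynomial to round a weak inequality. Put $N=f+1$ and $\theta=\min\{k+1,n-k\}\le\kappa+1$.

**Claim:** *The functions $N$, $N(N-1)$, $\theta-N$ and $(k+1)N-1$ belong to $\mathcal J_4$.*

The first two are $\sum_i\eta_i$ and $\sum_{i\ne j}\eta_i\eta_j$, by (5). The third is either $\sum_{i\in U}(1-\eta_i)$ or $\sum_{i\in U}(1-x_i-\eta_i)+\sum_{i\notin U}(1-x_i)$. For the fourth, we have on $\Omega$

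$$(k+1)N-1=\sum_{v\in U}\big(N-(1-x_v)\big)+\sum_{i\notin U}x_i.$$

Consider the path from $v$ to its root. By telescoping, $N-(1-x_v)$ is the sum of $\eta_i$ over the vertices off this path, plus the sum of $x_i(1-x_{i'})$ over its non-root vertices. This proves the claim.

A rescaled Chebyshev polynomial $\varphi$ of degree $O(\sqrt\theta\log n)$ satisfies $\varphi(0)=1$ and $\varphi^2\le1/((k+1)\theta^2)$ on $[1,\theta]$. Then

$$\psi(t)=\frac{1-\varphi(t)^2(t-1)((k+1)t-1)}{t}$$

is a polynomial that is nonnegative on $[1,\theta]$. By the Markov–Lukács theorem, $\psi=\psi_0+(t-1)(\theta-t)\psi_1$, where $\psi_0$ and $\psi_1$ are sums of squares of degree at most $\deg\psi+1$. It follows that

$$N-1=\varphi(N)^2(N-1)^2\big((k+1)N-1\big)+N(N-1)\psi_0(N)+(N-1)^2N(\theta-N)\psi_1(N).$$

By the claim and the inclusion $\mathcal J_4\subseteq\Sigma_4$, each term is a sum of squares on $\Omega$ of polynomials of degree $O(\sqrt\kappa\log n)$. $\square$
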